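\documentclass[amssymb,amsmath,pre,nofootinbib]{revtex4}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}[1][Proof:]{\begin{trivlist}\item[\hskip\labelsep{\bfseries #1}]}{\hfill$\square$\end{trivlist}}
\newenvironment{remark}[1][Remarks:]{\begin{trivlist}\item[\hskip\labelsep{\bfseries #1}]}{\end{trivlist}}

\begin{document}

\title{Planar Graphs on which Every Even Model is Easy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A binary model on a planar graph reduces to a Pfaffian when all its vertex functions obey the Wick rule. We determine how hard it becomes when the vertices of a prescribed set may carry arbitrary even (parity preserving) functions. For every planar graph and every such set the answer is governed by one cut parameter, the interaction width $w$. The partition function can be computed in time $2^{O(w)}$ times a polynomial. Conversely, a suitable choice of weights makes it equal to the monomer--dimer partition function of any graph, planar or not, with $\Omega(w)$ edges. Under the non-uniform counting exponential time hypothesis the algorithm is therefore optimal on each individual graph, up to the constant in the exponent and a polynomial factor. On the square lattice $w$ is, within constant factors, the least perimeter of a region containing the interactions.
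\end{abstract}

\maketitle

\section{Introduction}

Kasteleyn, Temperley and Fisher \cite{Kas,TF} expressed planar dimer partition functions as Pfaffians, and Valiant's matchgates \cite{Val} carried their method to many other problems. Chernyak and Chertkov \cite{CC} formulated the resulting easy models directly on a given planar graph. In their Wick models each vertex function is even, and its values on four or more occupied edges are determined by its values on pairs. At a vertex of degree three the second requirement is empty. This is why the ice model is easy in degree three, and they point out that the argument fails in higher degree.

On a cubic planar graph, then, easiness is a property of the graph: \emph{every} even model on it is easy, however large the treewidth. Which other planar graphs have this property? More generally, if the Wick rule is dropped on a set $T$ of vertices of a given graph $G$, what does the partition function cost?

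The answer can be described informally as follows. Vertices of $T$ obstruct the computation only when many of them are well linked, so that no small cut divides them evenly, and are also pairwise joined by four edge-disjoint paths. The interaction width $w(G,T)$ measures the largest such collection. We show that
\begin{itemize}
\item all models on $(G,T)$ can be solved in time $64^{w}$ times a polynomial;
\item models on $(G,T)$ reproduce the monomer--dimer model on an arbitrary graph with $\lfloor 10^{-6}w\rfloor$ edges.
\end{itemize}
Both statements are unconditional and form Theorem~\ref{thm}. Under a non-uniform exponential time hypothesis they imply that a family of pairs $(G,T)$ is easy exactly when $w$ is at most logarithmic in the size of the model.

Most classifications of planar models fix the vertex functions and let the graph vary; see \cite{CF,FCST}. For a given graph there are algorithms exponential in a width of the whole graph \cite{MS}, and algorithms exponential in the number of non-Wick vertices \cite{CX15,DK}. Pieces attached along small cuts can also be replaced by matchgates \cite{STW,Cur}. Up to the constant in the exponent, our upper bound contains all three methods for the present problem. Lower bounds for arbitrary planar families are known for unrestricted pairwise models, where treewidth is the relevant parameter \cite{CSH}. Cubic graphs show that they do not extend to even models. For dimers the tractable minor-closed classes are known \cite{TW}, but this does not distinguish between planar graphs. Parity preserving networks beyond the Gaussian case have recently been studied by many-body methods \cite{U}.

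The closest structural result is due to Chudnovsky, Dvo\v{r}\'ak, Klimo\v{s}ov\'a and Seymour \cite{CDKS}: a large wall with many pairwise four-edge-connected diagonal vertices yields an immersion of a large grid rooted at them. Their theorem is qualitative. Moreover, a grid rooted at $m$ vertices is solvable in time $2^{O(\sqrt m)}$, so grid immersions alone cannot give the correct exponent. We instead attach linearly many vertices, by four paths each, to a region which is then made to act as an arbitrary Wick vertex. The ingredients taken from earlier work are credited where they are used.

Section~\ref{sec:def} contains the definitions and statements. The algorithm is given in Section~\ref{sec:upper} and the hard model is constructed in Section~\ref{sec:lower}. Section~\ref{sec:ex} treats examples, and Section~\ref{sec:disc} lists what remains open.

\section{Objects, Models and Main Statements}
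\label{sec:def}

Throughout, $G=(V,E)$ is a connected graph with at least one edge, embedded in the sphere. Parallel edges are allowed and loops are not. For $Y\subseteq V$ we write $\bar Y=V\setminus Y$, denote by $\delta(Y)$ the set of edges between $Y$ and $\bar Y$, and put $d(Y)=|\delta(Y)|$. The number of edges between disjoint sets $A$ and $B$ is $c(A,B)$.

\subsection{Wick models with interacting vertices}

A binary model assigns to each vertex $v$ a function $f_v$ on the subsets of $\delta(v)$. Its partition function is
\begin{equation}
Z=\sum_{\gamma\subseteq E}\ \prod_{v\in V}f_v(\gamma\cap\delta(v)).
\end{equation}
For $U\subseteq V$, multiplying the functions in $U$ and summing over the edges inside $U$ gives the \emph{boundary function} $f_U$ on the subsets of $\delta(U)$.

A function is \emph{even} if it vanishes on sets of odd size. It is a \emph{Wick function} if $f(A)={\rm Pf}\,W[A]$ for a skew-symmetric matrix $W$ of pair weights, indexed by the edges in their cyclic order. In particular $f(\emptyset)=1$. An even function of at most three edges with $f(\emptyset)=1$ is always Wick.

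\begin{definition}[$(G,T)$-model.]
Let $T\subseteq V$. A $(G,T)$-model has an arbitrary even function, given by its table, at each vertex of $T$, and a Wick function, given by its pair weights, at every other vertex.
\end{definition}

Table entries and pair weights are together called \emph{weights}. We write $n$ for $|V|+|E|$ plus the number of weights. We use two standard facts about matchgates \cite{Val,CG}.
\begin{itemize}
\item[(F1)] Suppose that each vertex of a plane graph carries a Wick function, or a function of at most three edges supported on sets of one parity. Then $Z$ is computable in polynomial time. So is each entry of a boundary function, since edges can be fixed by vertices of degree one.
\item[(F2)] Suppose that a plane network in a disk, with external edges ending on the boundary, has Wick functions at all vertices. If its boundary function equals $1$ on the empty set, then that function is Wick.
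\end{itemize}

\subsection{Interaction width}

For $\nu:V\to\mathbb R_{\ge0}$ put $\nu(Y)=\sum_{v\in Y}\nu(v)$.

\begin{definition}[Admissible mass. Interaction width.]
The function $\nu$ is admissible for $(G,T)$ if
\begin{itemize}
\item[(A1)] $\nu(v)\le\deg v$ on $T$, and $\nu=0$ outside $T$;
\item[(A2)] $d(Y)\ge\min\{\nu(Y),\nu(\bar Y)\}$ for every $Y\subseteq V$;
\item[(A3)] $d(Y)\ge4$ whenever $\nu(Y)$ and $\nu(\bar Y)$ are both positive.
\end{itemize}
The interaction width $w(G,T)$ is the maximum of $\nu(V)$ over admissible $\nu$.
\end{definition}

\begin{remark}
(a) Putting all the mass on one vertex shows that $\deg v\le w$ for $v\in T$. Also $w\le\sum_{v\in T}\deg v$.

\noindent(b) Suppose that $V$ can be split recursively in two, down to single vertices, using only sets with $d(Y)\le k$. Then $w\le3k$. Indeed, either one vertex holds a third of the mass, or one of the sets holds between a third and two thirds of it. Thus $w$ is at most three times the width of any contraction order.
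\end{remark}

\subsection{The width determines the complexity}

\begin{theorem}
\label{thm}
Let $T\subseteq V$ and $w=w(G,T)$.

(i) One deterministic algorithm computes the partition function of any $(G,T)$-model with $b$-bit integer weights in time $64^{w}(|E|+b)^{O(1)}$.

(ii) Let $m\ge1$ and $w\ge10^6m$. For every loopless graph $H$ with $m$ edges, planar or not, there is a $(G,T)$-model whose weights are integer polynomials in variables $x_e$, $e\in E(H)$, and for which
\begin{equation}
\label{match}
Z=\sum_{S\ {\rm matching\ of}\ H}\ \prod_{e\in S}x_e .
\end{equation}
\end{theorem}

A lower bound for an individual graph must allow unlimited preprocessing of that graph, so we state it for circuits. By the \emph{non-uniform \#ETH} we mean the following circuit version of the hypothesis of \cite{DHMTW}: for some $\varepsilon>0$ and all large $s$, counting the solutions of 3-CNF formulas with $s$ clauses requires Boolean circuits of size $2^{\varepsilon s}$.

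\begin{corollary}
\label{cor}
Assume the non-uniform \#ETH. There are constants $\kappa,C>0$ such that, for every pair $(G,T)$, any Boolean circuit computing $Z$ from $n^C$-bit weights has size at least $2^{\kappa w}/n^C$. This holds even if only nonnegative vertex functions are allowed. Hence a family of pairs admits circuits of size polynomial in $n+b$ if and only if $w=O(\log n)$ on it, in which case the algorithm of Theorem~\ref{thm} runs in polynomial time.
\end{corollary}

\section{Proof of the upper bound}
\label{sec:upper}

In this Section vertices outside $T$ of degree at most three may carry any even function. We first remove cuts of size at most three, in the manner of \cite{STW,Cur}. Write $G/B$ for the plane graph obtained by contracting a connected set $B$ to a vertex and deleting loops.

\begin{lemma}
\label{contract}
If $B$ is connected and $d(B)\le3$, then $w(G/B,T\setminus B)\le w(G,T)$.
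\end{lemma}
\begin{proof}
Extend an admissible mass on $G/B$ by zero on $B$. Conditions (A2) and (A3) need checking only for sets $Y$ that split $B$. After complementing $Y$ if necessary, at most one edge of $\delta(B)$ has its $B$-end in $Y$. At least one edge inside $B$ belongs to $\delta(Y)$. Hence $d(Y)\ge d(Y\setminus B)$, and $Y\setminus B$ defines a cut of $G/B$ with the same masses on its two sides.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}(i):]
\emph{Step 1.} Suppose that two vertices of $T$ are separated by at most three edges. A minimum cut between them has connected sides $A$ and $B$. Name them so that $r_1=|T\cap A|\le r_2=|T\cap B|$.

The function $f_A$ is even, so at most four of its entries have to be found. Each is a partition function on $(G/B,T\cap A)$, with an indicator function at the new vertex. Then $Z$ is a partition function on $(G/A,T\cap B)$, with $f_A$ at the new vertex. Since $4r_1^3+r_2^3\le(r_1+r_2)^3$, this recursion ends in at most $\max\{1,|T|^3\}$ instances. By Lemma~\ref{contract} all have width at most $w$. We may therefore assume that no cut of size at most three splits $T$, so that (A3) follows from (A1).

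\emph{Step 2.} We compute $f_U$ recursively, starting with $U=V$. The recursion is of the Robertson--Seymour type \cite{RS}, except that sets avoiding $T$ are left undivided, as in \cite{JS}. If $U\cap T=\emptyset$ we use (F1), and if $U$ is a single vertex of $T$ we read its table. Otherwise we partition $U$ into nonempty sets $U_1,U_2$ by the first rule that can be satisfied:
\begin{itemize}
\item[(R1)] $U\cap T\subseteq U_1$ and $d(U_1)<d(U)$;
\item[(R2)] $d(U_1)<d(U)$ and $d(U_2)<d(U)$;
\item[(R3)] $U_2$ is a single vertex of $T$.
\end{itemize}
We claim that $d(U)\le2w$ whenever (R3) is used.

As (R1) fails, Menger's theorem gives $d(U)$ edge-disjoint paths which start with the edges of $\delta(U)$, continue inside $U$, and end in $T$. Let $\nu(v)\le\deg v$ count the paths ending at $v$. Given $Y\subseteq V$, put
\[
Y_1=U\cap Y,\qquad Y_2=U\setminus Y,\qquad a_i=c(Y_i,\bar U),\qquad q=c(Y_1,Y_2).
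\]
Then $d(U)=a_1+a_2$ and $\nu(Y_i)\le d(Y_i)=a_i+q$. As (R2) fails, $q\ge\min\{a_1,a_2\}$. Consequently
\[
\min\{\nu(Y),\nu(\bar Y)\}\le2q\le2d(Y).
\]
Thus $\nu/2$ is admissible, which proves the claim.

\emph{Step 3.} By the claim and the bound $\deg v\le w$ on $T$, every set in the recursion that meets $T$ has at most $3w$ boundary edges. Under each rule $d(U)$ and $d(U_1)$ are at most $3w$, so
\[
|\delta(U_1)\cup\delta(U_2)|=|\delta(U)\cup\delta(U_1)|\le6w .
\]
Hence $f_U$ is obtained from $f_{U_1}$ and $f_{U_2}$ with at most $64^w$ multiplications, and no table has more than $64^w$ entries. Rule (R1) is tested by one minimum cut computation. Rule (R2) needs one for each of the at most $8^w$ ways of distributing the inner ends of $\delta(U)$. There are fewer than $|V|$ partitions, and all table entries are partial partition functions of polynomial bit length. The algorithm does not need to know $w$.
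\end{proof}

\section{Construction of a hard model}
\label{sec:lower}

Fix an admissible $\nu$ with $\nu(V)\ge10^6m$. Every vertex of positive mass has degree at least four, by (A3) if there are several such vertices and by (A1) if there is one. Put
\begin{equation}
h=432m,\qquad g=6h,\qquad \tau=8g+1 .
\end{equation}
We pass to an extended graph of maximum degree four, find a $g\times g$ grid in it, connect $m$ vertices of degree four to a clean part of the grid, and finally choose the vertex functions. Only the last step depends on $H$.

\subsection{Extended graph}

Replace each vertex $v$ of degree $k\ge4$ by a \emph{web}. This consists of $k$ disjoint concentric cycles, the hoops, crossed by $k$ disjoint radial paths, the spokes, which continue the edges at $v$. Each crossing is stretched into an edge shared by the hoop and the spoke, so that all degrees are at most three.

If $\nu(v)>0$, place $\lfloor k/4\rfloor$ \emph{terminals} inside the innermost hoop, and join each to its own four consecutive spokes. Give each of them the mass
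\[
\mu=\frac{\nu(v)}{7\lfloor k/4\rfloor}\le1 .
\]
All other vertices have mass zero. Call the resulting connected plane graph $G^e$. Its only vertices of degree four are the terminals, and its total mass is $\nu(V)/7>3\tau$. From now on cuts refer to $G^e$ unless marked otherwise.

\begin{lemma}
\label{ext}
Every vertex set $Y$ of $G^e$ has $d(Y)\ge\min\{\mu(Y),\mu(\bar Y)\}$. If $Y$ separates two terminals, then $d(Y)\ge4$.
\end{lemma}
\begin{proof}
Define $Y_0\subseteq V$ as follows. A vertex that was not replaced keeps its side. If the web of $v$ has an uncut hoop, choose one and give $v$ its side; otherwise give $v$ either side. Call a terminal, or the outer end of a spoke, \emph{misplaced} if its side differs from that of $v$.

A web with $p$ misplaced outer ends and $q$ misplaced terminals contains at least $p+4q$ cut edges. Indeed, if a hoop was chosen, the spokes join the misplaced vertices to it by $p+4q$ edge-disjoint paths. If not, the hoops contain at least $2k\ge p+4q$ cut edges.

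Each edge of $\delta_G(Y_0)$ either lies in $\delta(Y)$ or has a misplaced end. Thus $d(Y)\ge d_G(Y_0)+4Q$, where $Q$ counts all misplaced terminals. Since $\mu(Y)\le\nu(Y_0)+Q$, and likewise for the complements, (A2) gives the first assertion. The second is immediate if $Q>0$, and follows from (A3) if $Q=0$.
\end{proof}

\subsection{A grid tied to the terminals}

Call a set \emph{light} if its mass is at most $\tau$. Three light sets cannot cover $G^e$. By Lemma~\ref{ext}, every cut of size at most $\tau$ has a light side. The next statement is a variant of the planar grid theorem of \cite{RST}, whose method we follow; see also \cite{CKS}. We prove the form that we need.

\begin{lemma}
\label{grid}
Some rectangle in the sphere contains disjoint top-to-bottom paths $P_1,\dots,P_g$ and disjoint left-to-right paths $Q_1,\dots,Q_g$ of $G^e$, ending at midpoints of edges, such that

(a) each $P_i\cap Q_j$ is a single path, possibly one vertex, and these intersections occur in their natural order along every $P_i$ and $Q_j$;

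(b) a light set $Y$ meets at most $2d(Y)$ of the paths $P_i$.
\end{lemma}
\begin{proof}
\emph{Step 1.} Let $O$ be maximal under inclusion among the nonempty connected light sets with $d(O)\le\tau$, and let $U=\bar O$. If $A\subseteq U$ is light and $c(A,O)>0$, then $d(O\cup A)>\tau$. Otherwise $O\cup A$ would be light, because its complement is not, and its component containing $O$ would contradict maximality.

Taking for $A$ a single neighbor of $O$ gives $d(O)\ge\tau-1=8g$. Also
\begin{equation}
\label{lightcut}
c(A,U\setminus A)\ge c(A,O)\qquad\text{for every light }A\subseteq U .
\end{equation}
It follows that every partition $U=A\cup B$ satisfies
\begin{equation}
\label{linked}
c(A,B)\ge\min\{c(A,O),c(B,O)\}.
\end{equation}
For otherwise $d(A)<d(O)\le\tau$, so $A$ or $B$ is light, contrary to Eq.~(\ref{lightcut}).

By Eq.~(\ref{linked}) the set $U$ is connected. By planar duality, a simple closed curve crosses exactly the edges of $\delta(O)$, once each. View the disk containing $U$ as a rectangle with at least $2g$ crossing points on each side. Eq.~(\ref{linked}) and Menger's theorem give $2g$ edge-disjoint paths between each pair of opposite sides. A vertex lies on at most two paths of such a family, so the vertex form of Menger's theorem gives $g$ disjoint ones. Choose the two families so that their union has the fewest edges, and number them from the left and from the top.

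Let $Y$ be light. At most $d(Y)$ of the $P_i$ contain an edge between $Y\cap U$ and $U\setminus Y$. Any other $P_i$ meeting $Y$ has all its vertices of $U$ in $Y$, so its top edge is counted by $c(Y\cap U,O)$. This number is at most $d(Y)$ by Eq.~(\ref{lightcut}), and (b) follows.

\emph{Step 2.} Call a component of $P_i\cap Q_j$ a \emph{visit}, and the part of $Q_j$ between two successive visits a \emph{bridge}. No bridge has both ends on one $P_i$. Indeed, $P_i$ could be rerouted through it, so by minimality the bypassed segment would consist of edges of horizontal paths. That segment would then lie in $Q_j$ and form a cycle with the bridge. Thus every bridge crosses the strip between two consecutive vertical paths.

Suppose that some $Q_j$ makes successive visits to $P_i,P_{i+1},P_i$, and take $i$ minimal. Let $x,y\in P_i$ be the ends of the two bridges. These bridges, the middle visit and the segment $P_i[x,y]$ bound a region of the strip. No other bridge enters this region, as it would have to end on the middle visit.

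A horizontal path with a visit in the interior of $P_i[x,y]$ must therefore arrive and leave on the left. For $i=1$ this produces a bridge with both ends on $P_1$, and for $i>1$ it contradicts the choice of $i$. Hence $P_i[x,y]$ meets no horizontal path other than $Q_j$. Rerouting $Q_j$ along it removes the two bridges from the union, a contradiction.

So each $Q_j$ visits $P_1,\dots,P_g$ once each and in order. The order along $P_i$ is also the natural one, because $Q_j$ separates $Q_{j+1}$ from the top side.
\end{proof}

\subsection{Connecting the terminals to the grid}
\label{subsec:connect}

Condition (A2) will supply one path from each of many terminals, and (A3) will supply four paths from any single terminal. The following lemma combines the two with only a constant loss. Augmenting paths and pairing in a tree are also used in \cite{CDKS}.

\begin{lemma}
\label{boost}
Let $j,r\ge1$. In any graph, let $X$ be a set of $6r$ vertices, each of which separately has $j+1$ edge-disjoint paths to a vertex $t\notin X$. Suppose that there is an edge-disjoint system of paths to $t$ with $j$ paths from every vertex of $X$. Then there is one with $j+1$ paths from each of $r$ vertices of $X$.
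\end{lemma}
\begin{proof}
Let $F_x$ be the union of the $j$ paths from $x$, viewed also as a flow with unit edge capacities. Delete the edges of all the $F_x$, and call the remaining components, including single vertices, \emph{cells}. A cell is \emph{shared} if it meets at least two of the $F_x$. The cell of $t$ is shared. An edge is \emph{private to $x$} if it lies in $F_x$ or in an unshared cell meeting $F_x$. No edge is private to two vertices.

Ignoring the other flows, take an augmenting path for $F_x$, and stop at its first vertex $z_x$ in a shared cell. From an unshared cell meeting $F_x$, the next edge either stays in that cell or belongs to $F_x$. By induction the truncated path is private to $x$, and $z_x\in F_x$. Thus, on its private edges, $x$ can send $j$ units to $t$ and one more to $z_x$.

Choose $\sigma(x)\ne x$ such that $F_{\sigma(x)}$ meets the cell of $z_x$. The graph with edges $\{x,\sigma(x)\}$ has at most one cycle per component, so it is three-colorable. Hence some $X'\subset X$ of size $2r$ is disjoint from $\sigma(X')$. Let $K$ be the union of the $F_y$ with $y\notin X'$ and the cells of the $z_x$ with $x\in X'$. It is connected, and contains no edge private to a member of $X'$.

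Pair the $2r$ points $z_x$, $x\in X'$, counted with multiplicity, by paths of least total length in a spanning tree of $K$. These paths are edge-disjoint, since two paths sharing an edge could be re-paired more cheaply. For each pair $\{x,y\}$ keep $x$ and discard $y$. Send the extra unit of $x$ from $z_x$ to $z_y$ along the pairing path, and then to $t$ inside $F_y$. The resulting integral flow respects the capacities and decomposes into the required paths.
\end{proof}

\textbf{Rings and core.} For $a<b$ let $C(a,b)$ be the cycle in $P_a\cup P_b\cup Q_a\cup Q_b$. The closed disks bounded in the rectangle by $C(1,3h)$ and $C(3h+1,6h)$ are disjoint, so at least half of the mass lies outside one of them. Assume that it is the first; otherwise shift all indices below by $3h$. Let $X$ be the set of terminals outside that disk.

The \emph{rings} are the $h$ disjoint nested cycles $C(i,3h+1-i)$, $1\le i\le h$. Inside all of them lies the \emph{core} $M$, the $h\times h$ subgrid formed by the $P_i$ and $Q_j$ with $h<i,j\le2h$, including their visits.

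Delete the vertices of $M$ and add a vertex $t$. For $h<i\le2h$, let the edge by which $P_i$ entered $M$ from above end at $t$. Denote cut sizes in this graph by $d_t$. The upper parts of these $P_i$ are $h$ edge-disjoint paths to $t$, each meeting every ring.

\begin{lemma}
\label{four}
In this graph there are $4m$ edge-disjoint paths to $t$, four from each of $m$ terminals in $X$.
\end{lemma}
\begin{proof}
Let $t\notin Y$ and $d_t(Y)<h/2$. Some ring $R$ and one of the $h$ upper paths contain no cut edge, so $R$ is disjoint from $Y$. Let $Y'$ be the part of $Y$ outside $R$. The ring separates $Y'$ from the core, so $d(Y')\le d_t(Y)$ in $G^e$.

The complement of $Y'$ contains $R$ and so meets more than $2d(Y')$ vertical paths. By Lemma~\ref{grid}(b) it is not light. Lemma~\ref{ext} now gives $\mu(Y\cap X)\le d_t(Y)$, and also $d_t(Y)\ge4$ if $Y$ meets $X$.

Consequently every terminal of $X$ has four edge-disjoint paths to $t$. Since terminals have mass at most one, every $Y$ avoiding $t$ also satisfies
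\[
d_t(Y)+|X\setminus Y|\ \ge\ \min\{h/2,\mu(X)\}\ =\ 216m .
\]
By Menger's theorem, $216m=6^3m$ distinct terminals have edge-disjoint paths to $t$. Apply Lemma~\ref{boost} with $j=1,2,3$.
\end{proof}

Take the flow formed by these $N=4m$ paths to be acyclic. No path passes through a chosen terminal, whose four edges all carry outgoing flow. Two paths can meet, other than at their ends, only at an unchosen terminal. If they cross there, exchange their continuations so that they merely touch.

Prolong each path down its vertical path through $M$. Call the prolongations \emph{rails}, and number them $1,\dots,N$ from the left. Label the chosen terminals by the edges $e$ of $H$, and let $B_e$ be the set of four rails connected to terminal $e$. The paths avoid the core and do not cross, so the sets $B_e$ form a non-crossing partition of $\{1,\dots,N\}$.

\subsection{Choosing the vertex functions}

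We make the core act as an arbitrary Wick vertex by means of a fermionic swap network \cite{Kiv}. The signs caused by its crossings will be harmless because rails are occupied in pairs. A related cancellation is used in \cite{CX21}, and the hardness of free-fermion amplitudes with four-mode input states is due to Ivanov \cite{Iva}.

\begin{proof}[Proof of Theorem~\ref{thm}(ii):]
\emph{Step 1.} A \emph{rung} is the part of a row $Q_j$ of the core between two consecutive rails. We select rungs so that in each row a rail meets at most one. An end of a selected rung has a lower rail edge $l$, an upper rail edge $u$, and a rung edge $r$. It receives one of the two functions
\begin{align*}
\text{emitter:}&\quad f(\emptyset)=f(\{l,u\})=1,\quad f(\{l,r\})=s,\\
\text{absorber:}&\quad f(\emptyset)=f(\{l,u\})=1,\quad f(\{u,r\})=s,
\end{align*}
with all other values zero. One end of each rung is an absorber with parameter $1$.

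The remaining inner vertices of paths, rails and selected rungs copy the occupation of one edge to the next with weight one. Where two paths touch, this is done for both independently. Unused edges and the bottom ends of the rails are forced to be empty, also with weight one.

Represent a function $\psi$ on sets of rails by $\sum_A\psi(A)\varphi_A$, where $\varphi_1,\dots,\varphi_N$ are Grassmann variables and $\varphi_A$ is their product over $A$ in increasing order. Read the core upwards, starting from the polynomial $1$. As rungs join consecutive rails, they act as follows.
\begin{itemize}
\item An emitter on rail $i$ and an absorber on rail $i'=i\pm1$ substitute $\varphi_i\mapsto\varphi_i+s\varphi_{i'}$.
\item Absorbers on rails $i$ and $i+1$ multiply by $1+s\varphi_i\varphi_{i+1}$.
\end{itemize}
Three substitutions in alternating directions, with $s=1,-1,1$, give the exchange $\varphi_i\mapsto\varphi_{i+1}$, $\varphi_{i+1}\mapsto-\varphi_i$.

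Perform $N$ rounds of exchanges, alternately on all pairs $(i,i+1)$ with $i$ odd and on all those with $i$ even. This reverses the order of the variables and exchanges every two of them exactly once. Precede each exchange by a multiplying rung. We use $4N<h$ rows, and the polynomial at the top is $\prod_{a<b}(1\pm s_{ab}\varphi_a\varphi_b)$, with freely chosen $s_{ab}$ and fixed signs. We can therefore produce the exponential of any quadratic form.

\emph{Step 2.} For an edge $e=\{v,v'\}$ of $H$, call the four variables of $B_e$, in increasing order, $\alpha_{ev},\beta_{ev},\alpha_{ev'},\beta_{ev'}$. Using parameters $0,\pm1$, let the core produce
\begin{equation}
\Psi=\exp\sum_{v\in V(H)}\Big(\sum_{e\ni v}\alpha_{ev}\Big)\Big(\sum_{e\ni v}\beta_{ev}\Big)
=\prod_{v\in V(H)}\Big(1+\sum_{e,e'\ni v}\alpha_{ev}\beta_{e'v}\Big).
\end{equation}
Give terminal $e$ the value $1$ on the empty set, $x_e$ on all four edges, and zero otherwise. Then
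\[
Z=\sum_{S\subseteq E(H)}\big(\text{coefficient of }\varphi_{B(S)}\text{ in }\Psi\big)\prod_{e\in S}x_e,
\qquad B(S)=\bigcup_{e\in S}B_e .
\]
A non-crossing partition always has a block of consecutive elements, and a block of four variables can be moved without a sign. By induction,
\[
\varphi_{B(S)}=\prod_{e\in S}\varphi_{B_e}=\prod_{e\in S}\prod_{v\in e}\alpha_{ev}\beta_{ev}.
\]
Its coefficient in $\Psi$ is $1$ if $S$ is a matching and $0$ otherwise. This proves Eq.~(\ref{match}) on $G^e$.

\emph{Step 3.} Replace each web by its boundary function. This gives an even model on $G$ with the same $Z$, and it remains to check the Wick rule outside $T$. Every non-terminal vertex of $G^e$ has degree at most three and $f(\emptyset)=1$, so it is Wick. The web of a vertex outside $T$ contains no terminal. By (F2), it suffices to show that its boundary function is $1$ on the empty set.

A nonempty configuration contributing to that value would contain an occupied cycle avoiding all terminals. Such a cycle consists of rails and selected rungs. At both ends of a highest rung it must continue downwards, which requires two emitters on one rung. There is no such rung, so only the empty configuration contributes.
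\end{proof}

\subsection{The conditional lower bound}

\begin{proof}[Proof of Corollary~\ref{cor}:]
The proof of Theorem~1.3(i) in \cite{DHMTW} turns a 3-CNF formula with $s$ clauses, in polynomial time, into a square matrix with entries $0,\pm1$, of which $O(s)$ are nonzero. The number of solutions is recovered from its permanent in polynomial time.

Let $H$ be the bipartite graph of the nonzero entries $a_e$, padded with edges of weight zero to $m=\lfloor10^{-6}w\rfloor$ edges. For large $w$ this accommodates $s=\Omega(w)$ clauses. If the matrix has order $r$, its permanent is the coefficient of $z^r$ in Eq.~(\ref{match}) at $x_e=za_e$.

In the model on $G^e$, replace every $-1$ among the rung parameters and the $a_e$ by a variable $y$. Step~3 above is unaffected. Now $Z$ is a polynomial in $y,z$ of degree $n^{O(1)}$. It can be interpolated from its values at small nonnegative integers, where all vertex functions are nonnegative.

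The paths and rails depend only on $(G,T)$ and can be built into a circuit. The weights on $G$ are then computable in time $n^{O(1)}$. Outside $T$ this follows from (F1). For $v\in T$, sweeping the web hoop by hoop takes $2^{O(\deg v)}$ operations, which is polynomial in the size of its table. Thus a circuit of size $\Lambda$ for $(G,T)$ gives one of size $\Lambda n^{O(1)}$ for formulas with $\Omega(w)$ clauses. This proves the bound, bounded values of $w$ being absorbed in $C$. The last assertion follows from it and from Theorem~\ref{thm}(i).
\end{proof}

\section{Examples}
\label{sec:ex}

\subsection{Example: all even models and arrow models}

The question of the Introduction is the case $T=V$. If all degrees are at most three, (A3) confines the mass to one vertex and $w\le3$. Higher degrees are not in themselves an obstacle. Replace each vertex of a cubic plane graph by an octahedron, attaching its three edges to the outer triangle. All degrees are now four or five and the treewidth can be of order $\sqrt n$. Yet the mass is confined to one octahedron, so $w\le27$.

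The gauge transformation in Appendix~B of \cite{CC} identifies even models with arrow models whose vertex weights are invariant under reversal of all incident arrows. So $w(G,V)$ also governs this class, which contains the ice model.

\subsection{Example: a perimeter law on the square lattice}

Let $G$ be an $L\times L$ box in $\mathbb Z^2$ with $L\ge4$, and let $T$ be a nonempty set of vertices of degree four. Let $\partial Y$ be the number of edges of $\mathbb Z^2$ leaving $Y$, and put $p(T)=\min\{\partial Y:T\subseteq Y\subseteq V\}$. The set $Y$ need not be connected.

\begin{proposition}
$p(T)/2\le w(G,T)\le3p(T)$.
\end{proposition}
\begin{proof}
By Menger's theorem there are $p=p(T)\le4L$ edge-disjoint paths from $T$ out of the box. Let $\nu(v)$ count those starting at $v$, so that $\nu(Y)\le\partial Y$. We check that $\nu/2$ is admissible. Condition (A1) is clear. Condition (A3) holds because adjacent interior vertices, and hence all interior vertices, are joined by four edge-disjoint paths.

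For (A2), if $d(Y)\ge L$ then $\min\{\nu(Y),\nu(\bar Y)\}\le p/2\le2d(Y)$. If $d(Y)<L$, some row and some column are uncut, and we may assume that both lie in $\bar Y$. From each edge leaving the box at a vertex of $Y$, walk straight inwards towards this cross. The walks meet distinct edges of $\delta(Y)$, so $\nu(Y)\le\partial Y\le2d(Y)$.

Conversely, let $\nu$ be admissible and let $Y$ attain $p$. The perimeter of a set is twice the number of its maximal runs in rows and columns. Therefore every lexicographic initial segment of $Y$ has perimeter at most $p$. One such segment has mass within $2$ of $\nu(V)/2$. By (A2), $\nu(V)\le2p+4\le3p$.
\end{proof}

For instance, an $\ell\times\ell$ block of interactions and a straight line of $\ell$ interactions both have width $\Theta(\ell)$, whatever the size of the surrounding lattice.

\section{Discussion and Open Problems}
\label{sec:disc}

Subject to the non-uniform \#ETH, Pfaffians combined with summation over small cuts give the correct exponent, up to a constant factor, for even models on every planar graph and for every placement of the interactions. The lower bound concerns the worst choice of weights. Particular models on a pair of large width can still be easy, for example those gauge equivalent to Wick models. We leave three questions open.
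\begin{itemize}
\item \emph{Broken parity.} Evenness on $T$ enters the algorithm only in Step~1. Theorem~\ref{thm} therefore also holds for arbitrary functions on $T$ when no cut of size at most three splits $T$, as in the lattice example. In general a different parameter is needed, since the monomer--dimer model is hard already in degree three.
\item \emph{Non-planar graphs.} Cubic graphs can be hard once planarity is dropped, so $w$ has to be combined with a topological parameter, presumably related to the obstructions of \cite{TW}.
\item \emph{Constants.} We have not optimized $64$ or $10^6$. The best base of the exponential in the perimeter law is of particular interest.
\end{itemize}

\end{document}
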